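# Serial Data Allocation for Switching Time Series with Many Sources: the Capacity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In *serial data allocation* each block of a switching time series goes to the first predictor whose error is below a threshold, and each predictor is retrained on the blocks it receives. Kehagias and Petridis proved that this separates two sources if specialization is assumed to reinforce itself, and asked how that assumption is related to predictor *capacity*. We answer the question for least squares predictors which are linear in their weights, with any number of sources. The capacity $\Gamma$ is given by an explicit minimax formula. If the block length $M$ satisfies $M+2>\Gamma$, every finite family of noise free sources is identified exactly, from any initial weights, and only finitely many blocks are misallocated. If $M+2<\Gamma$, an open set of families traps the algorithm. The capacity is at least the number of weights, with equality for Gaussian inputs. For these inputs, blocks of length $M$ separate any $M+2$ sources in any dimension, and can fail for $M+3$. The mechanism is Earnshaw's theorem of electrostatics.

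## 1 Introduction

A *switching time series* comes from several sources which take turns, without the observer being told which one is active. To learn such a series one must sort the data by source and fit a model to each source, and each task seems to require the other. Kehagias and Petridis [10] proposed to do both at once, by letting predictors compete for the data.

Their convergence theorems concern two sources and rest on a hypothesis: a predictor which has collected much more data from one source will accept that source, and reject the other, with probability tending to one. They note that this is hard to check, and they treat many sources heuristically. They close by asking how the hypothesis is connected with the capacity of the predictors and the complexity of the sources. We call this the *capacity problem*.

The linear case has since been studied extensively under the name *mixed linear regression*. EM and alternating minimization converge globally for two symmetric components [4, 13], and EM converges locally for many components [12]. The on-line analysis of [15] lists global convergence as future work, while the global result of [2] needs inputs which themselves reveal the source. Closest to serial allocation are the methods of [18, 19], which extract one component at a time. The convergence analysis of the iteration in [18] is local. The theorem of [19] allows any initialization, but concerns two sufficiently imbalanced components and infinite samples. Algorithms of a different kind learn many components from blocks [8, 11], and even from single samples in polynomial time [3]. They do not tell us when accepting and refitting is enough.

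We determine when it is enough. Our results are the following.

1. Serial allocation separates every family of sources if a certain function, determined by the input law alone, is strictly subharmonic in suitable linear coordinates. It fails on an open set of families if this function is subharmonic in no such coordinates (Theorems 1 and 2).
2. For independent inputs, this is a comparison between block length and capacity (Theorem 3).
3. For Gaussian inputs, the affine dimension of the sources takes the place of capacity, and we settle the critical case as well (Theorem 4).
4. The same threshold governs the first predictor under small noise (Theorem 5).

To our knowledge, no sharp criterion for global convergence of such a scheme with arbitrarily many sources was known.

Several ideas are borrowed. Earnshaw's theorem [6] was used to exclude spurious optima of other neural models in [1, 16]. Our potential is the objective of quadratic mode regression [14], and its monotonicity is the usual mean shift argument [5]. Extra modes at the center of a simplex are known for Gaussian mixtures [7]. Avoidance of saddles goes back to [17], and our proof adapts the coupling method of [9].

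Section 2 describes the problem, and Section 3 explains the mechanism informally. Section 4 gives the algorithm. The theorems are stated in Section 5 and proved in Section 6. Section 7 contains our conclusions.

## 2 The Capacity Problem

At times $t=1,2,\dots$ we observe a block $(U_t,Y_t)$, where $U_t$ is an $M\times n$ matrix and

$$Y_t=U_t\theta_{Z_t}+\sigma\varepsilon_t .$$

Each row of $U_t$ holds the inputs, or features, of one observation. The unobserved index $Z_t\in\{1,\dots,K\}$ selects a source, source $k$ having probability $\pi_k>0$. The vectors $\theta_k\in\mathbf R^n$ are distinct. We call $(\theta_k,\pi_k)_{k\le K}$ a *family*. Neither the family nor $K$ is known. As in the source model of [10], we take $\sigma=0$ unless the contrary is stated.

A predictor with weights $w$ makes the error $Y_t-U_tw$. The problem is to decide for which inputs, block lengths and families the predictors specialize.

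## 3 Emergent Specialization

This section is informal. Let $p(v)$ be the density of the random vector $U_tv$ at the origin of $\mathbf R^M$. For a small threshold $d$, a predictor accepts a block of source $k$ with probability roughly proportional to $d^Mp(\theta_k-w)$. Retraining moves $w$ uphill in the potential

$$V(w)=\sum_k\pi_k\,p(\theta_k-w),$$

which has a pole at each source. If the climb ends at a pole, the predictor has specialized. If it ends at a finite local maximum, the predictor selects a mixed training set which reproduces that same predictor.

For standard Gaussian inputs $p(v)$ is a multiple of $|v|^{-M}$. In dimension $r$,

$$\Delta |v|^{-M}=M(M+2-r)\,|v|^{-M-2}. \tag{1}$$

When $M=1$ and $n=3$, $V$ is an electrostatic potential, which has no local maximum away from the charges. More generally, a positive Laplacian excludes local maxima and is preserved under sums. This is why the number of sources plays no role.

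## 4 The Data Allocation Algorithm

The parameters are a threshold $d>0$, a training set size $L$, and a compact convex set $W$ of admissible weights. After $m$ retrainings a predictor collects $L_m$ new blocks. We allow *fixed memory*, $L_m=L$, and *growing memory*, $L_m=L+m$.

**SERIAL DATA ALLOCATION ALGORITHM**

**Initialization.** Create one predictor, with any weights $w\in W$, threshold $\delta=d$ and an empty training set.

**Main Routine.** For $t=1,2,\dots$

1. Allocate the block to the first predictor for which $|Y_t-U_tw|\le\delta$, and store it there. If there is none, append a new predictor, initialized as above, and allocate the block to it without storing it.
2. If this predictor has $\delta>0$ and its training set is full:
   - Compute the root mean square $s$ of $|Y-Uw|$ over the training set.
   - Replace $w$ by a minimizer over $W$ of $\sum|Y-Uw|^2$, keeping $w$ if $s=0$.
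   - Set $\delta=s$ if $s\le\delta/2$, and $\delta=d$ otherwise.
   - Empty the training set.

This is the serial rule of [10] with exact training. We use disjoint training sets instead of a sliding window, and we supply a rule for the variable threshold, which [10] recommends but leaves unspecified.

## 5 Convergence Results

### 5.1 Some Important Processes

Let $N_t^{kj}$ be the number of blocks of source $k$ allocated to predictor $j$ up to time $t$. A predictor with $\delta=0$ is *locked*. The first unlocked predictor is the *leader*. Let $\tau$ be the total number of retrainings performed by leaders.

A family is **separable** if, for every sufficiently small $d$, the following hold for all large $L$ and all choices of initial weights.

1. With either kind of memory, almost surely there are predictors $j(1),\dots,j(K)$ and a finite time after which predictor $j(k)$ has weights $\theta_k$ and receives exactly the blocks of source $k$.
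2. With fixed memory, $\mathbb E\tau\le C\log^2L$.

A family is **trapping** if, for every sufficiently small $d$, there is a nonempty open set of initial weights from which the following has probability at least $1-Ce^{-cL}$. The first predictor keeps the threshold $d$ and stays at a positive distance from all sources. It does so for $e^{cL}$ retrainings with fixed memory, and forever with growing memory. In the latter case $\liminf_tN_t^{k1}/t>0$ for every $k$.

Here $c,C>0$ do not depend on $L$. A trapping family is not separable.

### 5.2 Some Important Assumptions

The following three assumptions hold throughout.

**A0.** The sequences $Z_t$, $U_t$, $\varepsilon_t$ are i.i.d. and mutually independent, and $\varepsilon_t\sim N(0,I_M)$.

**A1.** $U_t$ has a $C^\infty$ density which is positive at $0$. The density and each of its derivatives are $O(e^{-c\|U\|^2})$ for some $c>0$.

**A2.** The origin and the sources are interior to $W$, and $w\cdot\nabla p(w-\theta_k)<0$ for all $k$ and all $w\in\partial W$.

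Independent switching between blocks is also assumed in the theory of [10]. Assumption **A1** allows dependence inside a block. It covers nonsingular Gaussian inputs and their finite mixtures. It also covers fixed hidden layers $\tanh(Bx)$, with $x$ standard Gaussian and $B$ of full row rank.

Under **A1** the function $p$ is smooth, positive, even and homogeneous of degree $-M$ on $\mathbf R^n\setminus\{0\}$. Since $v\cdot\nabla p(v)=-Mp(v)$ and $\nabla p(v)=O(|v|^{-M-1})$, every sufficiently large ball about the origin satisfies **A2**.

The next two conditions do not involve the sources.

**B0.** For some positive definite $A$, $\operatorname{tr}(A\nabla^2p(v))\ge0$ for all $v\ne0$.

**B1.** For some positive definite $A$, $\operatorname{tr}(A\nabla^2p(v))>0$ for all $v\ne0$.

### 5.3 Many Sources, General Inputs

**Theorem 1.** *If **B1** holds, every family is separable.*

**Theorem 2.** *If **B0** fails, then for some $K\le n^2+n+2$ there is a nonempty open set of trapping families with $K$ sources.*

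Theorem 1 assumes no reinforcement, and its conclusion is stronger than the vanishing ratios of [10], since misallocation stops altogether. It also identifies $K$, as the number of predictors which keep receiving data.

Now let the rows of $U_t$ be independent copies of a vector $u$. Let $1/h(v)$ be the density of $u\cdot v$ at zero. We define the **capacity** of the predictor by

$$\Gamma=\inf_{A\succ0}\ \max_{|v|=1}\ \frac{\operatorname{tr}\big(A\,\nabla^2(h^2/2)(v)\big)}{\nabla h(v)^{T}A\,\nabla h(v)} . \tag{2}$$

**Theorem 3.** *For such inputs the following hold.*

1. *If $M+2>\Gamma$, every family is separable.*
2. *If $M+2<\Gamma$, there is a nonempty open set of trapping families.*
3. *$n\le\Gamma<\infty$, and $\Gamma=n$ for centered Gaussian inputs.*

Capacity can be far larger than the number of weights. For $0<a<1$, let $u$ be an equal mixture of $N(0,\operatorname{diag}(1,a^2))$ and $N(0,\operatorname{diag}(a^2,1))$. Then

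$$1/h(v)\ \propto\ (v_1^2+a^2v_2^2)^{-1/2}+(a^2v_1^2+v_2^2)^{-1/2}.$$

At the two coordinate vectors the ratio in (2) equals $1+qA_{11}/A_{22}$ and $1+qA_{22}/A_{11}$, where $q=(a^{-3}+a^2)/(a^{-1}+1)$. Hence $\Gamma\ge1+1/(2a^2)$, although $n=2$. For small $a$ each weight acts mainly on its own input region, so one predictor can imitate different sources in different regions. This is the kind of failure anticipated in Section 3.4 of [10].

### 5.4 Many Sources, Gaussian Inputs

Define the **complexity** $r$ of a family as the dimension of the affine hull of its sources. Thus $r\le\min(n,K-1)$.

**Theorem 4.** *Let the rows of $U_t$ be independent $N(0,I_n)$ vectors.*

1. *If $r\le M+1$, the family is separable.*
2. *If $r=M+2$, the family is separable for Lebesgue almost every $(\pi_1,\dots,\pi_K)$.*
3. *If $r\ge M+2$, equally likely sources at the vertices of a regular $r$-simplex form a trapping family. If $r\ge M+3$, so does every nearby family.*
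4. *Let $W$ be a ball about the origin. For $K\ge M+3$ equally likely orthonormal sources, the trapped initial weights include a neighborhood of $0$.*

Any other nonsingular covariance reduces to this case by a linear change of weights. So $M+2$ sources are always separated, however many weights the predictor has. With one more source, the customary small initialization can fail with probability close to one.

### 5.5 Noisy Sources

**Theorem 5.** *Let the first predictor use the constant threshold $d$ and growing memory, and let $0\le\sigma\le d$. Assume the hypotheses of Theorem 1 or of Theorem 4(1). There is a constant $C$, independent of $d$ and $\sigma$, such that for small $d$ and any initial weights, almost surely some source $k$ satisfies*

$$\limsup_{t\to\infty}|w(t)-\theta_k|\le Cd,\qquad \limsup_{t\to\infty}\frac{\sum_{l\ne k}N_t^{l1}}{N_t^{k1}}\le Cd^M,$$

*where $w(t)$ is the weight vector of the first predictor. On the other hand, the families of Theorem 2 remain trapping.*

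## 6 Proofs

Fix a nonempty set $S$ of sources, and consider a predictor which is offered exactly the blocks from $S$. Given its weights and threshold, its next training set consists of independent blocks conditioned on acceptance. We always take $0\le\sigma\le d$. The positive constants $c,C$ may change from line to line. They never depend on $L$ or on the current state.

### 6.1 The Potential

In Sections 6.1 and 6.2 the threshold is held at $d$. We call the resulting sequence of weights $w_0,w_1,\dots$ *the chain*.

For $v\ne0$ the vector $e=Uv+\sigma\varepsilon$ has a density $f(v,\sigma;e)$ which is smooth in all its arguments. Indeed, if $v_1\ne0$, use $e$ as a variable in place of the first column of $U$, and integrate over the other columns and $\varepsilon$. Assumption **A1** justifies differentiation under the integral. The same is true if the law is weighted by a polynomial in $U$. Note that $p(v)=f(v,0;0)$.

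It follows that

$$\tfrac12\,\mathbb E\big(d^2-|Uv+\sigma\varepsilon|^2\big)_+=d^{M+2}G(v;d,\sigma),$$

where

$$G(v;d,\sigma)=\tfrac12\int_{|x|\le1}(1-|x|^2)\,f(v,\sigma;d\cdot x)\,\mathrm dx .$$

The function $G$ is smooth for $v\neq0$, including at $d=\sigma=0$. For a constant $c_M>0$,

$$G(v;0,0)=c_M\,p(v),\qquad G(\lambda v;\lambda d,\lambda\sigma)=\lambda^{-M}G(v;d,\sigma)\quad(\lambda>0). \tag{3}$$

Write $e(w)=Y-Uw$, and let $\mathbf 1_w$ be the indicator of $\{Z\in S,\ |e(w)|\le d\}$. Define

$$\Phi(w)=d^{M+2}\sum_{k\in S}\pi_kG(\theta_k-w;d,\sigma),\qquad R(w)=\mathbb E[U^TU\,\mathbf 1_w],$$

with $\Phi$ given at the sources by the expectation above. Both functions are smooth away from the sources. By dominated convergence $R$ and $\nabla\Phi(w)=\mathbb E[U^Te(w)\mathbf 1_w]$ are continuous everywhere. Blocks with small $U$ and $\varepsilon$ are always accepted. Hence, on $W$, the acceptance probability is at least $c$ and $R\succeq cI$.

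For all $w'$ we have $\Phi(w')\ge\frac12\mathbb E[(d^2-|e(w')|^2)\mathbf 1_w]$, that is,

$$\Phi(w')\ge\Phi(w)+\nabla\Phi(w)\cdot(w'-w)-\tfrac12(w'-w)^TR(w)(w'-w). \tag{4}$$

Let $T(w)$ maximize the right side over $w'\in W$. This is the result of retraining on an infinite training set.

**Lemma 1.** *The map $T$ is continuous, $\Phi\ge\Phi(w)$ on the segment from $w$ to $T(w)$, and*

$$\Phi(T(w))\ge\Phi(w)+c|T(w)-w|^2 .$$

*For small $d$, every fixed point of $T$ is an interior critical point of $\Phi$.*

*Proof.* The first three claims follow from (4), whose right side is uniformly strongly concave and equals $\Phi(w)$ at $w'=w$. A fixed point satisfies $\nabla\Phi(w)\cdot(w'-w)\le0$ for all $w'\in W$. In the interior this means $\nabla\Phi(w)=0$. On the boundary, taking $w'=0$ gives $w\cdot\nabla\Phi(w)\ge0$, which contradicts **A2** and (3) for small $d$. ∎

**Lemma 2.** *Let $w'$ result from retraining $w$ on $L$ blocks, and put $\xi=w'-T(w)$.*

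*(a) $\Pr(|\xi|>x)\le Ce^{-cLx^2}$ for all $w\in W$ and $x>0$.*

*(b) Let $\mathcal B\subset W$ be compact, with $T(w)$ interior to $W$ and not a source for all $w\in\mathcal B$. For each nonempty open set $O$, $\Pr(\sqrt L\,\xi\in O)$ is bounded away from zero for $w\in\mathcal B$ and large $L$.*

*Proof.* Let $\hat R$ be the sample mean of $U^TU$. Let $\zeta$ be the sample mean of $U^Te(T(w))$ minus its expectation. The optimality conditions for $w'$ and $T(w)$ give $\xi^T\hat R\xi\le\zeta\cdot\xi$. The summands have uniformly exponential tails. By Bernstein's inequality, $\hat R\succeq cI$ outside probability $Ce^{-cL}$, and $\Pr(|\zeta|>x)\le Ce^{-cL\min(x,x^2)}$. Since $|\xi|\le\operatorname{diam}W$, (a) follows.

For (b), take any sequence of starting points converging to some $w\in\mathcal B$, with $L\to\infty$. With probability tending to one $w'$ is interior, and then $\xi=\hat R^{-1}\zeta$. By Lindeberg's theorem $\sqrt L\,\xi$ has a centered Gaussian limit. The limit is nondegenerate: for $x\ne0$ and each source, $(Ux)\cdot e(T(w))$ is a nonzero polynomial in $(U,\varepsilon)$, so it is almost surely nonzero. Thus $\liminf\Pr(\sqrt L\,\xi\in O)>0$ along every such sequence, and compactness gives (b). ∎

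**Lemma 3.** *Let $\mathcal B$ be a closed ball interior to $W$. Let $\mathcal K\subset\mathcal B$ be compact, with $\min_{\mathcal K}\Phi>\max_{\partial\mathcal B}\Phi$. The chain started in $\mathcal K$ stays in $\mathcal B$ for $j\le\infty$ steps with probability at least $1-C\sum_{m<j}e^{-cL_m}$.*

*Proof.* By Sard's theorem, choose a level $a$ strictly between the two values which is neither a critical value nor the value at a source. Let $\mathcal D=\{w\in\mathcal B:\Phi(w)\ge a\}$. For $w\in\mathcal D$, Lemma 1 shows that the segment to $T(w)$ does not meet $\partial\mathcal B$. Also $\Phi(T(w))>a$, since no point of $\mathcal D$ at level $a$ is fixed. Hence $T(\mathcal D)$ is a compact subset of the interior of $\mathcal D$. Apply Lemma 2(a) at each step. ∎

### 6.2 Escape from Saddles

A *saddle* is a critical point of $\Phi$, other than a source, whose Hessian has a positive eigenvalue. Saddles may be degenerate and need not be isolated. In this section $L$ is large and the training set sizes are any numbers $L_i\in[L,2L]$. We write $\xi_i=w_{i+1}-T(w_i)$.

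**Lemma 4.** *Each saddle $w^*$ interior to $W$ has a neighborhood, and constants $\eta,\kappa,C>0$, such that for $w_0$ in this neighborhood*

$$\Pr\Big(\max_{i\le C\log L}|w_i-w_0|\ge\eta\Big)\ge\kappa .$$

*Proof.* Near $w^*$ we have $T(w)=w+R(w)^{-1}\nabla\Phi(w)$. Its derivative at $w^*$ is $J=I+R^{-1}H$, where $R=R(w^*)$ and $H=\nabla^2\Phi(w^*)$. By (4), $H\succeq-R$. In this proof we use the inner product defined by $R$. Then $J$ is self-adjoint with nonnegative eigenvalues, and its largest eigenvalue $\lambda$ exceeds $1$.

Let $\Pi$ project on the top eigenspace, let $\Pi'=I-\Pi$, and put $\lambda'=\|J\Pi'\|<\lambda$. Choose $\alpha>0$ with

$$\mu:=\lambda-3\alpha>\max(1,\lambda'+3\alpha).$$

Let $\mathcal B$ be a closed ball of radius $2\eta$ about $w^*$ on which $\|DT-J\|\le\alpha$ and Lemma 2(b) applies.

Run two independent copies $w_i,\tilde w_i$ from the same point within $\eta$ of $w^*$, and put $D_i=w_i-\tilde w_i$. While both copies are in $\mathcal B$,

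$$|D_{i+1}-JD_i|\le\alpha|D_i|+|\xi_i|+|\tilde\xi_i| . \tag{5}$$

By Lemma 2(a), for a large constant $b$ the event

$$\Omega_1=\big\{|\xi_i|+|\tilde\xi_i|\le\alpha b\mu^{i-1}/\sqrt L\ \text{ for all } i\ge1\big\}$$

has probability at least $1/2$ given the first step. By Lemma 2(b), the event

$$\Omega_0=\big\{|\Pi D_1|\ge\max(b/\sqrt L,\ |\Pi'D_1|)\big\}$$

has probability at least some $\kappa_0>0$. Indeed, it occurs if $\sqrt{L_0}\,\xi_0$ is within $b$ of a fixed top eigenvector of length $4b$, and $\sqrt{L_0}\,\tilde\xi_0$ is within $b$ of $0$.

On $\Omega_0\cap\Omega_1$ we claim that

$$|\Pi D_i|\ge\max\big(b\mu^{i-1}/\sqrt L,\ |\Pi'D_i|\big)$$

until one copy leaves $\mathcal B$. If this holds at step $i$, the right side of (5) is at most $3\alpha|\Pi D_i|$. Therefore $|\Pi D_{i+1}|\ge\mu|\Pi D_i|$ and $|\Pi'D_{i+1}|\le(\lambda'+3\alpha)|\Pi D_i|$, which proves the claim by induction.

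Hence one copy leaves $\mathcal B$ within $C\log L$ steps. By symmetry, each copy does so with probability at least $\kappa_0/4$. ∎

For $\Lambda\ge1$, let $\mathcal N$ be the union of the open balls of radius $\Lambda d$ about the sources in $S$. We say that $S$ has the *saddle property* if every critical point of $\Phi$ in $W\setminus\mathcal N$ is a saddle.

**Lemma 5.** *Let $d$ be small and let $S$ have the saddle property. From any point of $W$, the chain enters $\mathcal N$ within $C\log^2L$ steps with probability at least $3/4$.*

*Proof.* The fixed points of $T$ in $W\setminus\mathcal N$ form a compact set of interior saddles. Cover it by finitely many open neighborhoods from Lemma 4. On the rest of $W\setminus\mathcal N$, $|T(w)-w|$ is bounded below. So there are $\eta,\kappa>0$ and $\ell=\lceil C\log L\rceil$ such that, from every point of $W\setminus\mathcal N$, the chain moves a distance $\eta$ within $\ell$ steps with probability at least $\kappa$. When it does, the Cauchy–Schwarz inequality gives $\sum_{i<\ell}|w_{i+1}-w_i|^2\ge\eta^2/\ell$.

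Since $W$ is bounded and $\Phi$ is Lipschitz, Lemma 1 gives

$$\Phi(w_{i+1})-\Phi(w_i)\ge c|w_{i+1}-w_i|^2-C|\xi_i| .$$

Also $\mathbb E|\xi_i|\le C/\sqrt L$. Thus, for $w_0\notin\mathcal N$ and large $L$,

$$\mathbb E\Phi(w_\ell)-\Phi(w_0)\ge c\kappa\eta^2/\ell-C\ell/\sqrt L\ge c'/\ell .$$

Observe the chain every $\ell$ steps and stop at the first observation in $\mathcal N$. If $q_j$ is the probability of not having stopped after $j$ rounds, summation gives $jq_jc'/\ell\le\max_W\Phi$. Take $j$ to be a large multiple of $\ell$. ∎

### 6.3 Locking

Now let $\sigma=0$ and restore the variable threshold. By continuity and scaling of $f$, we can take $\Lambda$ so large that, whenever $|v|\ge\Lambda\delta$, the minimum of the density of $Uv$ on $\{|e|\le\delta\}$ is at least $0.9$ times its maximum.

**Lemma 6.** *There is $\beta\in(0,\Lambda)$ such that, for small $d$, each of the following holds with probability at least $1-Ce^{-cL}$ in one retraining on at least $L$ blocks, from any state $(w,\delta)$ with $0<\delta\le d$.*

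*(i) If $|w-\theta_k|\ge\Lambda\delta$ for all $k\in S$, then $s>\delta/2$.*

*(ii) If $|w-\theta_k|<\Lambda\delta$ for some $k\in S$, the new weights satisfy $|w'-\theta_k|\le\beta s$. If moreover all training blocks come from source $k$, then $w'=\theta_k$.*

*(iii) If $|w-\theta_k|\le\beta\delta$ for some $k\in S$, then $s\le\delta/2$.*

*In case (ii), each accepted block comes from another source with probability at most $C\delta^M$.*

*Proof.* (i) The uniform law on $\{|e|\le\delta\}$ has $\mathbb E|e|^2=\delta^2M/(M+2)\ge\delta^2/3$. Hence $\mathbb Es^2\ge0.3\,\delta^2$, and Hoeffding's inequality applies.

(ii) Call a block *own* if it comes from source $k$, and *foreign* otherwise. Every own block with $\|U\|\le1/\Lambda$ is accepted. For small $d$ the other sources are at a fixed distance from $w$, so a foreign block is accepted with probability at most $C\delta^M$. Conditionally on acceptance we therefore have

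$$\mathbb E\|U\|^2\le C_1,\qquad \mathbb E[U^TU;\text{own}]\succeq2aI,\qquad \Pr(\text{foreign})\le C\delta^M .$$

By Cauchy–Schwarz, also $\mathbb E[\|U\|^2;\text{foreign}]\le C\delta^{M/2}$. These constants, including $a>0$, do not depend on $d$.

Choose $\beta<\Lambda$ with $C_1\beta^2\le1/16$. Then take $d$ so small that $\Pr(\text{foreign})\le1/16$ and $\mathbb E[\|U\|^2;\text{foreign}]\le a^2\beta^2/2$. Let $L'$ be the training set size. By Bernstein's inequality, outside probability $Ce^{-cL}$,

$$\frac1{L'}\sum_{\text{own}}U^TU\succeq aI,\qquad B:=\frac1{L'}\sum_{\text{foreign}}\|U\|^2\le a^2\beta^2 .$$

Put $x=\theta_k-w'$. Optimality of $w'$ gives $\sum(Ux)\cdot e(w')\le0$ and $\sum|e(w')|^2\le L's^2$. On own blocks $e(w')=Ux$. Hence

$$a|x|^2\le-\frac1{L'}\sum_{\text{foreign}}(Ux)\cdot e(w')\le|x|\sqrt B\,s .$$

This gives $|x|\le\beta s$, and $x=0$ if there are no foreign blocks.

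(iii) Here $\mathbb Es^2\le C_1\beta^2\delta^2+\delta^2/16\le\delta^2/8$. Apply Hoeffding's inequality again. ∎

**Lemma 7.** *Suppose that, for some $\Lambda$ and all small $d$, every nonempty $S$ has the saddle property. Then the family is separable.*

*Proof.* We may enlarge $\Lambda$ so that Lemma 6 applies.

*One predictor.* Start from any state with $\delta>0$, and let $L$ denote the current training set size. During the next $C\log^2L$ retrainings the sizes stay in $[L,2L]$, and the exceptional events of Lemma 6 have total probability $o(1)$.

Call a state *near* if $|w-\theta_k|<\Lambda\delta$ for some $k\in S$. Until the state is near, (i) sets the threshold to $d$ at every retraining, so after the first retraining the weights follow the chain. By Lemma 5, a near state is reached with probability at least $3/4-o(1)$.

A new threshold is always at least $s$. So, by (ii), the next state satisfies $|w-\theta_k|\le\beta\delta$. By (ii) and (iii) this inequality persists, and each retraining at least halves $\delta$. After $\lceil2\log_2L\rceil$ further retrainings, either the predictor is locked or $\delta\le d/L^2$. In the latter case the next two training sets contain no foreign block, with probability $1-O(1/L)$. The first makes $w=\theta_k$, and the second makes $s=0$.

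Thus, from any state, the predictor locks within $C\log^2L$ retrainings with probability at least $1/2$. By repetition it locks almost surely. With fixed memory the expected number of retrainings is $O(\log^2L)$.

*The whole series.* For weights chosen before time $t$, the event $\{Y_t=U_tw,\ w\ne\theta_{Z_t}\}$ has probability zero. Hence, almost surely, every locked predictor holds the weights of a source and accepts exactly those blocks of that source which reach it.

Let $S$ be the set of sources not held by the initial run of locked predictors. If $S$ is nonempty, a leader exists or is created by the next block from $S$. The leader is offered exactly the blocks from $S$. Its acceptance probability is positive, so it completes its current training set in finite time. From then on the first part of the proof applies, by the strong Markov property.

The leader therefore locks, on the source of the last block it accepted. That source belongs to $S$, so $S$ shrinks. After at most $K$ such stages $S$ is empty, which gives both requirements of separability. ∎

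**Lemma 8.** *Let $S$ contain all the sources. Suppose that for each small $d$ there is a closed ball interior to $W$, at distance at least $\Lambda d$ from the sources, with $\Phi$ larger at its center than anywhere on its boundary. Then the family is trapping.*

*Proof.* Apply Lemma 3, with $\mathcal K$ a small ball about the center, together with Lemma 6(i). The probability that the first predictor leaves the ball or changes its threshold within $j$ retrainings is at most $C\sum_{m<j}e^{-cL_m}$. Take $j=\lceil e^{cL/2}\rceil$ for fixed memory and $j=\infty$ for growing memory. While the threshold is $d$, each source is accepted with probability bounded below. The strong law for bounded martingale differences gives $\liminf N_t^{k1}/t>0$. ∎

### 6.4 Proofs of the Theorems

**Proof of Theorem 1.** By (3),

$$\operatorname{tr}\big(A\nabla^2G(v;d,\sigma)\big)=|v|^{-M-2}\operatorname{tr}\Big(A\nabla^2G\Big(\frac v{|v|};\frac d{|v|},\frac\sigma{|v|}\Big)\Big). \tag{6}$$

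By **B1** and compactness of the unit sphere, this is positive when $|v|\ge\Lambda d$ and $\Lambda$ is large. Summing over $k\in S$ gives $\operatorname{tr}(A\nabla^2\Phi)>0$ outside $\mathcal N$. So every $S$ has the saddle property, and Lemma 7 applies. ∎

**Proof of Theorem 2.** First, no singular nonzero $A\succeq0$ can satisfy $\operatorname{tr}(A\nabla^2p)\ge0$ everywhere. Otherwise, choose $v_0$ outside the range of $A$. On this range, the function $x\mapsto p(v_0+A^{1/2}x)$ would be smooth, positive and subharmonic, and would vanish at infinity. This contradicts the maximum principle.

Let $\mathcal C$ be the convex hull of $\{\nabla^2p(v):|v|=1\}$. Suppose it misses the open cone of negative definite matrices. A separating hyperplane then gives a nonzero $A\succeq0$ with $\operatorname{tr}(AX)\ge0$ on $\mathcal C$. By homogeneity and the previous paragraph **B0** would hold, contrary to the hypothesis.

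By Carathéodory's theorem there is therefore a convex combination

$$\sum_j\alpha_j\nabla^2p(v_j)\prec0$$

with at most $n(n+1)/2+1$ terms. Place sources at $\pm\rho v_j$ with probabilities $\alpha_j/2$, merging any that coincide. For small $\rho>0$, **A2** holds. The potential $V$ is even and $\nabla^2V(0)\prec0$, so $V(0)$ exceeds the maximum of $V$ on some small sphere about $0$.

This strict inequality and **A2** persist for all nearby families. By (3), $d^{-M-2}\Phi\to c_MV$ uniformly on the enclosed ball as $d\to0$. Lemma 8 applies. ∎

**Proof of Theorem 3.** Here $p=h^{-M}$, so

$$\operatorname{tr}(A\nabla^2p)=Mh^{-M-2}\Big[(M+2)\,\nabla h^TA\nabla h-\operatorname{tr}\big(A\nabla^2(h^2/2)\big)\Big].$$

Thus $M+2>\Gamma$ implies **B1**, and **B0** implies $M+2\ge\Gamma$. Parts 1 and 2 follow from Theorems 1 and 2.

The function $h$ is homogeneous of degree one, so $v\cdot\nabla h=h>0$. Hence $\nabla h$ never vanishes and $\Gamma<\infty$.

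For the lower bound, fix $A$, change coordinates so that $A=I$, and let $\gamma$ be the maximum in (2). Then

$$\operatorname{div}\big(h^{1-\gamma}\nabla h\big)=h^{-\gamma}\big[\Delta(h^2/2)-\gamma|\nabla h|^2\big]\le0 .$$

The outward flux of this field through the sphere of radius $\rho$ is $\rho^{n-\gamma}\int_{|v|=1}h^{2-\gamma}$. By the divergence theorem it is nonincreasing in $\rho$, so $\gamma\ge n$.

Finally, if $u\sim N(0,\Sigma)$, then $h$ is a multiple of $(v^T\Sigma v)^{1/2}$. For $A=\Sigma^{-1}$ the ratio in (2) is identically $n$. ∎

**Proof of Theorem 4.** Put $\psi(x)=\frac12\mathbb E(d^2-x\chi_M^2)_+$. Then

$$\Phi(w)=\sum_{k\in S}\pi_k\,\psi\big(|w-\theta_k|^2+\sigma^2\big).$$

Since $\psi'<0$, every critical point lies in the convex hull of the sources in $S$. Let $\mathcal E$ be the direction space of their affine hull, and $P$ the orthogonal projection on $\mathcal E$. At a critical point all the vectors $\theta_k-w$, $k\in S$, lie in $\mathcal E$.

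*Part 1.* If $S$ is a singleton, its source is the only critical point. If $1\le\dim\mathcal E\le M+1$, then (1) gives $\operatorname{tr}(P\nabla^2p(v))>0$ for nonzero $v\in\mathcal E$. Applying (6) with $A=P$ and $v\in\mathcal E$ gives the saddle property, and Lemma 7 applies. In the remaining parts $\sigma=0$.

*Part 2.* Only sets $S$ with $\dim\mathcal E=M+2$ remain to be treated. Let $V_S$ be the sum defining $V$, restricted to $k\in S$, and consider it on the affine hull with the sources of $S$ removed. It is harmonic there, by (1).

The map $(w,\pi)\mapsto\nabla V_S(w)\in\mathcal E$, with $\pi\in(0,\infty)^K$, is a submersion, because the vectors $\theta_k-w$ span $\mathcal E$. By the parametric form of Sard's theorem, for almost every $\pi$ all critical points on the hull are nondegenerate. This property is unchanged by scaling $\pi$, so it holds for almost every probability vector. A nonsingular symmetric matrix of trace zero has a positive eigenvalue, so the Hessian of $V_S$ has one at every critical point.

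Fix such a $\pi$. By (3), choose $\Lambda$ so that $|\nabla G(v;d,0)|\ge c|v|^{-M-1}$ for $|v|\ge\Lambda d$, with $c$ independent of $d$. Suppose the saddle property fails along a sequence $d\to0$, at critical points which converge to $w$. Then $w$ is not a source in $S$: otherwise one term of $d^{-M-2}\nabla\Phi$ would diverge while the others stayed bounded. So $w$ is a critical point of $V_S$ with negative semidefinite Hessian, a contradiction. Lemma 7 applies.

*Part 3.* Let $S$ contain all the sources. The center $\bar\theta$ of the simplex is critical. Put $x=|\theta_k-\bar\theta|^2$. Since $\sum_k\pi_k(\theta_k-\bar\theta)(\theta_k-\bar\theta)^T=xP/r$,

$$\nabla^2\Phi(\bar\theta)=2\psi'(x)I+\frac{4x\psi''(x)}r\,P .$$

The $\chi^2$ density gives

$$-\psi'(x)=c\,x^{-(M+2)/2}\int_0^{d^2}y^{M/2}e^{-y/(2x)}\,\mathrm dy .$$

The integral has positive derivative in $x$, so $2x\psi''(x)<(M+2)|\psi'(x)|$. Hence $\nabla^2\Phi(\bar\theta)\prec0$ for every $d>0$ when $r\ge M+2$, and Lemma 8 applies.

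Similarly, $\nabla^2V(\bar\theta)$ is a positive multiple of $(M+2)P/r-I$, which is negative definite when $r\ge M+3$. The trap then persists for nearby families, as in Theorem 2.

*Part 4.* The sources form a regular simplex with $r=K-1\ge M+2$. The map $T$ commutes with every orthogonal map which permutes the sources. The common fixed set of these maps is the line $\mathbf R\bar\theta$, so the iterates $T^j(0)$ stay on this line.

On the line, $\Phi$ is a strictly decreasing function of $|w-\bar\theta|$, and $\bar\theta$ is its only critical point. By Lemma 1 every limit point of the iterates is a critical point, so $T^j(0)\to\bar\theta$.

Fix $j$ such that $T^j(0)$ is interior to the set $\mathcal K$ used for Part 3. The line stays at distance more than $1/2$ from the sources. By continuity of $T$ and Lemmas 2(a) and 6(i), a predictor started near $0$ is in $\mathcal K$ after $j$ retrainings, with threshold $d$, with probability at least $1-Ce^{-cL}$. The proof of Lemma 8 then applies. ∎

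**Proof of Theorem 5.** The saddle property was proved in Theorems 1 and 4(1) for all $\sigma\le d$. Since $L_m\to\infty$, Lemma 5 shows that the chain is in $\mathcal N$ at infinitely many retrainings, almost surely.

If $|w-\theta_k|\le\Lambda d$, every block of source $k$ with $\|U\|\le1/(4\Lambda)$ and $|\varepsilon|\le1/4$ has error at most $d/2$. Hence $\Phi(w)\ge c_1d^2$. If $w$ is at distance at least $\Lambda'd$ from all sources, where $\Lambda'>\Lambda$, then (3) gives $\Phi(w)\le C_2d^2(\Lambda')^{-M}$. The constants $c_1,C_2$ do not depend on $d$, $\sigma$ or $\Lambda'$.

Fix $\Lambda'$ with $C_2(\Lambda')^{-M}<c_1$, and then take $d$ small. Lemma 3 applies to the balls of radii $\Lambda d$ and $\Lambda'd$ about each source. After a visit to $\mathcal N$ at retraining $m$, the chain stays in the corresponding larger ball forever with probability at least $1-Ce^{-cL_m}$. This tends to one, so almost surely the chain eventually remains in one such ball.

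In that ball, own blocks are accepted with probability bounded below and foreign blocks with probability $O(d^M)$, uniformly in $d$ and $\sigma$. The martingale strong law gives the bound on the ratio.

For the last claim, the convergence $d^{-M-2}\Phi\to c_MV$ used in Theorem 2 is uniform in $\sigma\le d$. The proof of Lemma 8 applies, and Lemma 6 is not needed because the threshold is constant. ∎

## 7 Conclusions

For predictors which are linear in their weights, emergent specialization can be derived from the training rule, and its limits can be located sharply.

1. Serial allocation separates every family when $M+2>\Gamma$, and fails on an open set of families when $M+2<\Gamma$.
2. With fixed memory, the difference is between polylogarithmically and exponentially many retrainings. With growing memory, it is between almost sure success and permanent failure.
3. With Gaussian inputs, surplus weights do no harm. Success is guaranteed up to complexity $r=M+1$, generic at $r=M+2$, and can fail robustly beyond that.

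Several questions remain. We assumed independent blocks and a common input law, so autoregressive sources are not covered, and neither are trained hidden layers. With noise we treated only the first predictor. The boundary case $M+2=\Gamma$ was settled only for Gaussian inputs, and we did not track how the constants depend on the dimension and the family. It would also be interesting to find the corresponding capacity for parallel data allocation.

## References

[1] C.M. Bachmann, L.N. Cooper, A. Dembo and O. Zeitouni, "A relaxation model for memory with high storage density", *Proc. Natl. Acad. Sci. USA*, vol.84, pp.7529-7531, 1987.

[2] A. Candocia, A. Varma and M. Davenport, "Provably learning mixtures of linear experts", arXiv:2611.05184.

[3] Y. Cao, H. Qi and H. Wang, "Learning mixtures of linear regressions in polynomial time", arXiv:2612.50967.

[4] K.A. Chandrasekher, A. Pananjady and C. Thrampoulidis, "Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective", arXiv:2109.09859.

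[5] Y. Cheng, "Mean shift, mode seeking, and clustering", *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol.17, pp.790-799, 1995.

[6] S. Earnshaw, "On the nature of the molecular forces which regulate the constitution of the luminiferous ether", *Trans. Cambridge Phil. Soc.*, vol.7, pp.97-112, 1842.

[7] H. Edelsbrunner, B.T. Fasy and G. Rote, "Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions", *Discrete and Computational Geometry*, vol.49, pp.797-822, 2013.

[8] A. Jain, R. Sen, W. Kong, A. Das and A. Orlitsky, "Linear regression using heterogeneous data batches", arXiv:2309.01973.

[9] C. Jin, P. Netrapalli, R. Ge, S.M. Kakade and M.I. Jordan, "On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points", *Journal of the ACM*, vol.68, 2021.

[10] Ath. Kehagias and V. Petridis, "Predictive modular neural networks for unsupervised segmentation of switching time series: the data allocation problem", manuscript of July 24, 2001.

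[11] W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh, "Meta-learning for mixed linear regression", arXiv:2002.08936.

[12] J. Kwon and C. Caramanis, "EM converges for a mixture of many linear regressions", arXiv:1905.12106.

[13] J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis, "Global convergence of EM algorithm for mixtures of two component linear regression", arXiv:1810.05752.

[14] M.-J. Lee, "Quadratic mode regression", *Journal of Econometrics*, vol.57, pp.1-19, 1993.

[15] Y. Liu, Z. Liu and L. Guo, "Convergence of online learning algorithm for a mixture of multiple linear regressions", *Proc. ICML*, PMLR vol.235, pp.31516-31540, 2024.

[16] R. Panigrahy, A. Rahimi, S. Sachdeva and Q. Zhang, "Convergence results for neural networks via electrodynamics", *Proc. ITCS*, 2018.

[17] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations", *Annals of Probability*, vol.18, pp.698-712, 1990.

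[18] Y. Shen and S. Sanghavi, "Iterative least trimmed squares for mixed linear regression", arXiv:1902.03653.

[19] P. Zilber and B. Nadler, "Imbalanced mixed linear regression", arXiv:2301.12559.
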